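# LEARNING OF LANGUAGES GENERATED BY BOUNDED SYSTEMS OF NESTED PATTERNS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Sato and Mukouchi proved that unions of at most $k$ finite intersections of pattern languages are inferable from positive examples and refutably inferable from complete examples. We prove both conclusions, for every finite alphabet and every fixed $k$, for a much larger class $\mathcal{NL}^k$. Intersection, nonerasing substitution of languages into patterns, and Kleene plus may be used any number of times and nested to any depth, and the $k$ members of the union are replaced by $k$ mutually recursive clauses. The class also includes the languages of length-bounded elementary formal systems with at most $k$ clauses.

Over at least two letters, already $\mathcal{NL}^1$ has descending chains of every order type below $\varepsilon_0$. Hence it is contained in neither earlier class, whatever fixed bound that class is given, and it cannot be learned from positive examples with a mind change bound below $\varepsilon_0$. Our learning algorithms are effective, but no polynomial time bound is claimed.

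2020 *Mathematics Subject Classification.* 68Q32, 68Q45.

*Key words and phrases.* Pattern language, elementary formal system, finite elasticity, refutable inference, well-quasi-order.

**1 Introduction.** A learner that sees only positive examples is never told that a hypothesis is too general. Which languages it can identify in the limit, in the sense of Gold [7], therefore depends strongly on the operations allowed in hypotheses. This paper studies which operations on pattern languages may be used without any bound.

Angluin [2] showed that pattern languages are inferable from positive examples because they have *finite thickness*: a string belongs to only finitely many of them. Arbitrary finite unions are not inferable, but Wright [19] handled unions of a bounded number of pattern languages by the weaker condition of *finite elasticity*. Shinohara [17] extended this to length-bounded elementary formal systems (cf. [3]) with a bounded number of clauses. Mukouchi and Arikawa [13] proved that these systems are also refutably inferable from complete examples.

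Finite elasticity is preserved by intersection, concatenation and Kleene closure (Moriyama and Sato [11]), by concatenation of arbitrarily many languages without the empty string (Kanazawa [10]), and by every monotone continuous map (Akama [1]). Such theorems can be applied any fixed number of times. They do not cover unlimited nesting, since an increasing union of classes with finite elasticity need not be inferable.

Our starting point is the work of Sato and Mukouchi [16] on the class $\mathcal{PL}_*^k$, whose members are unions of at most $k$ finite intersections of pattern languages. There the number of patterns is unbounded. Using the finite thickness of the intersections, they showed that $\mathcal{PL}_*^k$ has finite elasticity and is refutably inferable ([16], Theorems 2 and 3).

In this paper we give a common extension of these theorems and those on elementary formal systems. We bound only the number $k$ of clauses. Inside a clause, intersection, nonerasing substitution into patterns and Kleene plus may be nested freely. More generally, Kleene plus may be replaced by a fixed finite chain of closure operators of a kind defined in Section 3. The resulting class $\mathcal{NL}^k$ has finite elasticity (Theorem 1) and is refutably inferable (Theorem 2). Finite thickness is no longer available, and we replace it by a well-quasi-ordering of expressions together with a construction of least expressions. That construction also shows that the languages of expressions without predicate symbols are closed under infinite intersections (Theorem 3).

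The last section assumes at least two letters and the presence of Kleene plus. Descending chains in the earlier classes with bound $m$ have order type at most $\omega^m+1$, whereas one clause of our kind gives every order type below $\varepsilon_0$ (Theorems 4 and 5). We also show that three restrictions in our definition cannot simply be dropped (Theorem 6). We do not treat the questions of running time discussed in [16].

**2 Preliminaries.** Fix a finite nonempty alphabet $\Sigma$ and an infinite supply of variables. A *language* is a subset of $\Sigma^+$. A *pattern* $p$ is a nonempty string of letters and variables. A *substitution* $\theta$ replaces each variable by a string in $\Sigma^+$, and $L(p)$ is the set of all strings $p\theta$. We write $\mathcal{PL}_*$ for the class of finite intersections of pattern languages.

A class $L_0,L_1,\dots$ is *indexed* if $w\in L_i$ is decidable from $w$ and $i$. It is *inferable from positive examples* if some algorithm, reading any enumeration of a nonempty member $L$, produces guesses that converge to an index of $L$. It is *refutably inferable from complete examples* if some algorithm behaves as follows on any enumeration of $\Sigma^+$ labelled by membership in an arbitrary language $L$: it converges to an index of $L$ when $L$ is in the class, and stops with a refutation otherwise.

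A class has *finite elasticity* if there are no infinite sequences of strings $w_0,w_1,\dots$ and members $L_1,L_2,\dots$ with
$$w_0,\dots,w_{n-1}\in L_n,\qquad w_n\notin L_n\qquad(n\ge1).$$
We use two known facts.

- An indexed class with finite elasticity is inferable from positive examples ([19], [12]).
- A class is not inferable from positive examples if it contains a language $K$ and proper subsets $K_1\subseteq K_2\subseteq\cdots$ of $K$ whose union is $K$ ([2]).

Let $\ge$ be a quasi-order. An infinite sequence $e_0,e_1,\dots$ is *bad* if there are no $i<j$ with $e_i\ge e_j$. A set is *well* if it contains no bad sequence, that is, if the reversed order is a well-quasi-order on it. The following facts are standard (Higman [8]).

- **(W1)** Finite sets, subsets of well sets and finite unions of well sets are well.
- **(W2)** An infinite sequence in a well set has an infinite subsequence $e_0\ge e_1\ge\cdots$. Hence a monotone image of a finite product of well sets is well.
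- **(W3)** In an infinite sequence of finite lists over a well set, there are $i<j$ such that each entry of the $i$-th list is $\ge$ some entry of the $j$-th list.

**3 Bounded systems of nested patterns.** As in elementary formal systems, we allow auxiliary relations on strings. A *term* is a sequence $\tau=(p_1,\dots,p_r)$ of $r\ge1$ patterns. Its *length* and *rank* are
$$|\tau|=|p_1|+\dots+|p_r|,\qquad \operatorname{rk}\tau=|\tau|^2-r.$$
Thus one term has smaller rank than another exactly when it is shorter, or is equally long and has more components. A term without variables is a *tuple*. Let $U\supseteq\Sigma^+$ be the set of all tuples. A *relation* is a set $A\subseteq U$, and $A|_n$ is the finite set of its tuples of length at most $n$.

A *rule* $\rho=[\tau\leftarrow\tau_1,\dots,\tau_m]$, where $m\ge0$, consists of a term $\tau$, its *head*, and pairwise distinct terms $\tau_i$. We require that $|\tau_i|\le|\tau|$ and that no variable occurs more often in $\tau_i$ than in $\tau$. The rule acts on relations by
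$$\rho(A_1,\dots,A_m)=\{\tau\theta\mid \tau_i\theta\in A_i\text{ for all }i\}.$$
It is *strict* if $\operatorname{rk}\tau_i<\operatorname{rk}\tau$ for all $i$. Substitutions are nonerasing, so $|\tau\theta|-|\tau_i\theta|\ge|\tau|-|\tau_i|$. Therefore
$$|\tau_i\theta|\le|\tau\theta|\ \text{ for every rule},\qquad \operatorname{rk}\tau_i\theta<\operatorname{rk}\tau\theta\ \text{ for every strict rule}.\tag{1}$$
We identify rules that differ by a renaming of variables. Then only finitely many rules have a head of a given length.

A *chain of iterations* is a finite, possibly empty, sequence $c_1,\dots,c_d$ of maps on relations. Each $c=c_i$ must satisfy the first three conditions below, and the sequence must satisfy the fourth.

- **(I1)** $c$ is monotone, $c(\emptyset)=\emptyset$, and $A\subseteq c(A)=c(c(A))$.
- **(I2)** If $u\in c(A)\setminus A$, then $u\in c(A|_{|u|-1})$.
- **(I3)** Whether $u\in c(A)$ is decidable from $u$ and a finite set $A$.
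- **(I4)** $c_1(A)\subseteq\dots\subseteq c_d(A)$ for all $A$.

The main example consists of Kleene plus alone, where $A^+$ is the closure of $A$ under componentwise concatenation of tuples with equally many components. Another is the chain of the power closure $\{u^n\mid u\in A,\ n\ge1\}$, Kleene plus, and the closure under componentwise shuffle. From now on, fix a chain of iterations and an integer $k\ge1$.

The *atoms* are the subsets of $\Sigma$, the relation $U$, and *predicate symbols* $Y_1,\dots,Y_k$. *Expressions* are built from atoms by any number of applications of
$$E\cap E',\qquad c_i(E),\qquad \rho(E_1,\dots,E_m)\quad(\rho\text{ strict}).$$
An *assignment* $R=(R_1,\dots,R_k)$ of relations to the predicate symbols gives each expression $E$ a value $E(R)\subseteq U$.

A *clause* has the form $Y_i\leftarrow\rho(E_1,\dots,E_m)$, where the $E_j$ are expressions and $\rho$ is any rule, strict or not. A *$k$-system* $\Gamma$ is a set of at most $k$ clauses. Let $T_\Gamma(R)$ be the assignment whose $i$-th component is the union of the values at $R$ of the right sides of the clauses for $Y_i$. The language $L(\Gamma)$ consists of the strings that lie in the first component of $T_\Gamma^{\,t}(\emptyset,\dots,\emptyset)$ for some $t$. We put
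$$\mathcal{NL}^k=\{L(\Gamma)\mid\Gamma\text{ is a }k\text{-system}\}.$$
Let $\mathcal{NL}_*$ be the class of languages $E\cap\Sigma^+$, where $E$ has no predicate symbols. The clause $Y_1\leftarrow[x\leftarrow x](E)$ shows that $\mathcal{NL}_*\subseteq\mathcal{NL}^1$.

For example, the strict rule $[p\leftarrow\ ]$ defines $L(p)$, so $\mathcal{PL}_*^k\subseteq\mathcal{NL}^k$. Concatenation is the strict rule $[xy\leftarrow x,y]$, and $[xayx\leftarrow x,y]$ substitutes two languages into the pattern $xayx$. With Kleene plus, the expression $[xyz\leftarrow(x,y,z)]\big((a,b,a)^+\big)$ defines $\{a^nb^na^n\mid n\ge1\}$.

An elementary formal system is a finite set of definite clauses $q(\tau)\leftarrow q_1(\tau_1),\dots,q_m(\tau_m)$. It is *length-bounded* if $|\tau\theta|\ge\sum_i|\tau_i\theta|$ for every clause and every $\theta$. Let $\mathcal{LB}^k$ be the class of languages of such systems with at most $k$ clauses. Given such a system, delete the clauses using a predicate that occurs in no head, and combine body atoms with the same term by $\cap$. After renaming the predicates we obtain a $k$-system. Hence $\mathcal{LB}^k\subseteq\mathcal{NL}^k$.

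**Lemma 1** *Let $F$ be an expression or the right side of a clause, and let $\Gamma,\Delta$ be $k$-systems.*

1. *$F(R)$ is monotone in $R$. The set $F(R)|_n$ depends only on $R|_n$ and is computable from $F$, $n$ and $R|_n$.*
2. *If $T_\Delta(R)\subseteq T_\Gamma(R)$ for all $R$, then $L(\Delta)\subseteq L(\Gamma)$. If $T_\Delta(R)|_n=T_\Gamma(R)|_n$ for all $R$, then $L(\Delta)|_n=L(\Gamma)|_n$.*
3. *$\mathcal{NL}^k$ is an indexed class.*

*Proof.* Part 1 follows by induction on $F$. For rules use (1). For iterations use (I3) and the identity $c(A)|_n=c(A|_n)|_n$, which follows from (I1) and (I2). Part 2 follows by induction on the stages $T^t(\emptyset,\dots,\emptyset)$. The restrictions of these stages to length at most $n$ increase within a finite set, and each is computable from the preceding one. So $L(\Gamma)|_n$ is computable, which gives part 3. ∎

For expressions, and for right sides of clauses, define
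$$F\ge F'\iff F(R)\supseteq F'(R)\text{ for every assignment }R.$$
All our operations are monotone for this quasi-order. For a set $\mathcal G$ of expressions, let $\langle\mathcal G\rangle_j$ be the set of expressions built from members of $\mathcal G$ by $\cap,c_1,\dots,c_j$.

The next proof uses the minimal bad sequence argument of Nash-Williams [14]. Its induction on the number of operators is modelled on that for Friedman's extension of Kruskal's theorem (see Simpson [18]).

**Lemma 2** *If $\mathcal G$ is well, then $\langle\mathcal G\rangle_j$ is well for $0\le j\le d$.*

*Proof.* We use induction on $j$, for all $\mathcal G$ at once. The case $j=0$ follows from (W3).

Let $j\ge1$. Represent the members of $\langle\mathcal G\rangle_j$ by trees with leaves in $\mathcal G$ and inner nodes labelled $\cap,c_1,\dots,c_j$. Let $\mathcal T$ be the set of trees whose root is an inner node labelled $c_j$. Then
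$$s\ge t\quad\text{whenever }s\in\mathcal T\text{ is a subtree of }t.\tag{2}$$
Indeed, $K=s(R)$ satisfies $c_j(K)=K$. If $A\subseteq K$, then $A\cap B\subseteq K$, and $c_i(A)\subseteq c_j(K)=K$ for $i\le j$ by (I4). So all values on the path from $s$ to the root of $t$ are contained in $K$.

Suppose that $\mathcal T$ is not well. Choose a bad sequence $t_0,t_1,\dots$ in $\mathcal T$, taking each $t_n$ with the fewest nodes such that $t_0,\dots,t_n$ begins a bad sequence in $\mathcal T$. Let $\mathcal K$ consist of the members of $\mathcal T$ that are proper subtrees of some $t_n$.

We claim that $\mathcal K$ is well. Otherwise, take a bad sequence $s_0,s_1,\dots$ in $\mathcal K$, with $s_i$ a proper subtree of $t_{n_i}$. After discarding an initial segment, we may assume $n_0\le n_i$ for all $i$. By the choice of $t_{n_0}$, the sequence
$$t_0,\dots,t_{n_0-1},s_0,s_1,\dots$$
is not bad. Hence $t_h\ge s_i$ for some $h<n_0$ and some $i$. By (2), $t_h\ge t_{n_i}$ with $h<n_i$, a contradiction.

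Write $t_n=c_j(t_n')$. Cutting $t_n'$ at its topmost inner nodes labelled $c_j$ shows that $t_n'\in\langle\mathcal G\cup\mathcal K\rangle_{j-1}$. This set is well by the induction hypothesis. So $t_h'\ge t_n'$ for some $h<n$, and then $t_h\ge t_n$, again a contradiction.

Thus $\mathcal T$ is well. The same cutting gives $\langle\mathcal G\rangle_j\subseteq\langle\mathcal G\cup\mathcal T\rangle_{j-1}$, and the induction hypothesis completes the proof. ∎

Let $\mathcal E_r$ be the set of expressions $E$ such that $E(R)$ contains a tuple of rank less than $r$ for some $R$. The following lemma takes the place of finite thickness.

**Lemma 3** *$\mathcal E_r$ is well for every $r\ge0$.*

*Proof.* The set $\mathcal E_0$ is empty. Assume that $\mathcal E_r$ is well, and let $\mathcal G$ consist of

- the atoms,
- the expressions $c_i(E)$ with $E\in\mathcal E_r$, and
- the expressions $\rho(E_1,\dots,E_m)$ with all $E_i\in\mathcal E_r$, where $\rho$ is strict and its head has rank at most $r$.

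Only finitely many atoms and rules are involved, so $\mathcal G$ is well by (W1) and (W2). By Lemma 2 it suffices to show $\mathcal E_{r+1}\subseteq\langle\mathcal G\rangle_d$.

Let $u\in E(R)$ with $\operatorname{rk}u\le r$. We argue by induction on $E$. Atoms lie in $\mathcal G$. If $E$ is an intersection, both operands contain $u$ at $R$, and the induction hypothesis applies to them. If $E=\rho(E_1,\dots,E_m)$, the head of $\rho$ has rank at most $\operatorname{rk}u$, and each $E_i$ lies in $\mathcal E_r$ by (1). Hence $E\in\mathcal G$.

Finally let $E=c_i(E')$. If $u\in E'(R)$, apply the induction hypothesis to $E'$. Otherwise (I2) and $c_i(\emptyset)=\emptyset$ show that $E'(R)$ contains a tuple shorter than $u$. Then $E'\in\mathcal E_r$ and $E\in\mathcal G$. ∎

**Theorem 1** *For every finite alphabet, every chain of iterations and every $k\ge1$, the class $\mathcal{NL}^k$ has finite elasticity, and hence is inferable from positive examples.*

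*Proof.* Call a clause *$\ell$-active* if its right side $\rho(E_1,\dots,E_m)$ contains a tuple of length at most $\ell$ under some assignment. In that case the head of $\rho$ has length at most $\ell$, and all $E_i$ lie in $\mathcal E_{\ell^2}$ by (1). By Lemma 3, (W1) and (W2), the right sides of $\ell$-active clauses form a well set.

Suppose that $w_0,w_1,\dots$ and $L(\Gamma_1),L(\Gamma_2),\dots$ violate finite elasticity. Each $\Gamma_n$ is nonempty. List its clauses as $\kappa_{n,1},\dots,\kappa_{n,k}$, with repetitions if necessary. There is an infinite set $I$ of indices such that, for each $j$, the left side of $\kappa_{n,j}$ is the same for all $n\in I$ and one of the following holds.

- (a) The right sides of $\kappa_{n,j}$, $n\in I$, form a descending sequence for $\ge$.
- (b) For each $\ell$, the clause $\kappa_{n,j}$ is $\ell$-active for only finitely many $n\in I$.

To obtain $I$, treat $j=1,\dots,k$ in turn. If (b) fails, infinitely many of the clauses are $\ell$-active for a single $\ell$, and (W2) gives an infinite subset satisfying (a). Both properties survive further thinning.

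Let $\Gamma_n'$ consist of the clauses $\kappa_{n,j}$ for which $j$ satisfies (a). Fix $n\in I$. Choose $n'>n$ in $I$ so large that no clause of $\Gamma_{n'}\setminus\Gamma_{n'}'$ is $|w_n|$-active. Since $w_n\in L(\Gamma_{n'})$, Lemma 1 gives
$$w_n\in L(\Gamma'_{n'})\subseteq L(\Gamma'_n)\subseteq L(\Gamma_n),$$
a contradiction. ∎

**4 Least expressions and refutable inference.** To refute the class, a learner must decide whether any system fits its data. Expressions of arbitrarily large depth may fit the same data, so we first reduce the search to a computable finite set.

Fix $n\ge1$. A *fact* is a pair $(R,u)$, where $u\in U|_n$ and all components of the assignment $R$ are subsets of $U|_n$. There are finitely many facts. An expression $E$ *satisfies* $(R,u)$ if $u\in E(R)$, and it satisfies a set of facts if it satisfies each of them. This is decidable by Lemma 1.

**Lemma 4** *Given $n$ and a set $S$ of facts, one can compute an expression $\varphi(S)$ that satisfies $S$ and has $E\ge\varphi(S)$ for every expression $E$ satisfying $S$.*

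*Proof.* List the facts as $f_0,f_1,\dots$ so that the ranks of their tuples are nondecreasing. Write $S'\prec S$ if $\sum_{f_i\in S'}2^i<\sum_{f_i\in S}2^i$. Equivalently, the last fact on which $S$ and $S'$ differ belongs to $S$. This is an instance of the multiset ordering of [5].

By recursion along $\prec$, define $\varphi(S)$ as the intersection of those expressions in the following finite list that satisfy $S$:

- the atoms;
- $\rho(\varphi(S_1),\dots,\varphi(S_m))$, where $\rho$ is strict with a head of length at most $n$, and all $S_i\prec S$;
- $c_i(\varphi(S'))$, where $1\le i\le d$ and $S'\prec S$.

The atom $U$ always qualifies. Thus $\varphi(S)$ is defined, is computable and satisfies $S$. If $S$ is empty, the atom $\emptyset$ qualifies, and minimality is clear. For the other sets we prove $E\ge\varphi(S)$ by induction on $E$, for all $S$ at once. The cases of an atom and an intersection are immediate.

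Let $E=\rho(E_1,\dots,E_m)$ with $\rho=[\tau\leftarrow\tau_1,\dots,\tau_m]$. For each $(R,u)\in S$ choose $\theta$ with $u=\tau\theta$ and $\tau_i\theta\in E_i(R)$ for all $i$. Let $S_i$ collect the resulting facts $(R,\tau_i\theta)$. As $S$ is nonempty, $|\tau|\le n$. By (1), the largest rank in $S$ exceeds every rank in $S_i$, so $S_i\prec S$. The expression $\rho(\varphi(S_1),\dots,\varphi(S_m))$ is therefore in the list, and it satisfies $S$. Since $E_i$ satisfies $S_i$, induction gives
$$E\ge\rho(\varphi(S_1),\dots,\varphi(S_m))\ge\varphi(S).$$

Let $E=c_i(E')$. If $E'$ satisfies $S$, then $E\ge E'\ge\varphi(S)$. Otherwise form $S'$ from $S$ by replacing every fact $(R,u)$ that $E'$ does not satisfy with all the facts
$$(R,v),\qquad v\in E'(R),\quad |v|<|u|.$$
Then $E'$ satisfies $S'$, so no replaced fact belongs to $S'$. Every new fact precedes a replaced one, and hence $S'\prec S$. The expression $c_i(\varphi(S'))$ satisfies the retained facts by (I1), and the replaced facts by (I2) and monotonicity. By induction, $E\ge c_i(\varphi(S'))\ge\varphi(S)$. ∎

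**Lemma 5** *Given $n$, one can compute a finite set $\mathcal S_n$ of $k$-systems such that for every $k$-system $\Gamma$ there is $\Delta\in\mathcal S_n$ with*
$$L(\Gamma)|_n\subseteq L(\Delta)\subseteq L(\Gamma).$$

*Proof.* Let $\mathcal S_n$ consist of the $k$-systems whose clauses have the form $Y_i\leftarrow\rho(\varphi(S_1),\dots,\varphi(S_m))$, with the head of $\rho$ of length at most $n$.

For an expression $E$, let $S_E$ be the set of all facts it satisfies, and put $\widehat E=\varphi(S_E)$. Then $E\ge\widehat E$. If $R$ is any assignment and $u\in E(R)|_n$, then $(R|_n,u)\in S_E$ by Lemma 1, so $u\in\widehat E(R|_n)\subseteq\widehat E(R)$. Thus $E(R)|_n=\widehat E(R)|_n$ for every $R$.

Delete from $\Gamma$ the clauses whose rule has a head longer than $n$. In the remaining clauses, replace each argument $E$ by $\widehat E$. The resulting system $\Delta\in\mathcal S_n$ satisfies both hypotheses of Lemma 1(2). ∎

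Following Sato [15], a class has *M-finite thickness* if, for every nonempty finite set $T$ of strings, only finitely many members are minimal among those containing $T$, and every member containing $T$ includes one of them. The *consistency problem* asks, for finite sets $T$ and $F$, whether some member contains $T$ and is disjoint from $F$.

**Theorem 2** *For every finite alphabet, every chain of iterations and every $k\ge1$, the class $\mathcal{NL}^k$ has M-finite thickness and a decidable consistency problem. It is refutably inferable from complete examples.*

*Proof.* Let $n$ bound the lengths of the strings in $T$. By Lemma 5, every member containing $T$ includes one of the finitely many languages $L(\Delta)\supseteq T$ with $\Delta\in\mathcal S_n$. This proves M-finite thickness. It also shows that consistency is decided by testing the systems in $\mathcal S_n$.

The last assertion now follows from Theorem 1 by a criterion of Sato [15]. We include the argument. The learner refutes the class if its data are inconsistent with every member, and otherwise guesses the least consistent index. It converges correctly on every member of the class.

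Suppose that it never refutes on a complete presentation of $L$. Then for every $\ell$ there is a system $\Gamma_\ell$ with $L(\Gamma_\ell)|_\ell=L|_\ell$. For each $n$, a single $\Delta_n\in\mathcal S_n$ serves in Lemma 5 for infinitely many $\ell\ge n$. Hence
$$L|_n\subseteq L(\Delta_n)\subseteq L.$$
Assume $L(\Delta_n)\ne L$ for all $n$, and start with any $w_0\in L$. Given $w_0,\dots,w_{i-1}\in L$, choose $L_i=L(\Delta_n)$ containing them, and then $w_i\in L\setminus L_i$. These sequences contradict Theorem 1. Therefore $L\in\mathcal{NL}^k$. ∎

Note that refutable inferability does not automatically pass to subclasses. However, the proofs remain valid if we allow only the rules in a given decidable set, and only some of the atoms, including $\emptyset$ and $U$. One restricts the lists in Lemmas 4 and 5 accordingly. With $d=0$, the atoms $\emptyset,U$, and the rules $[p\leftarrow\ ]$ and $[x\leftarrow x]$, we obtain exactly $\mathcal{PL}_*^k$, and so recover Theorems 2 and 3 of [16]. Another choice gives the unions of at most $k$ regular expressions built from subsets of $\Sigma$ by concatenation, intersection and Kleene plus.

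**Theorem 3** *Every $S\subseteq\Sigma^+$ has a least superset in $\mathcal{NL}_*$, and an expression for it is computable when $S$ is given as a finite set. In particular, $\mathcal{NL}_*$ is closed under arbitrary intersections.*

*Proof.* Apply Lemma 4 without predicate symbols, so that facts are just tuples. This gives the least superset $\lambda(S)$ of a finite $S$. For arbitrary $S$, the chain $\lambda(S|_1)\subseteq\lambda(S|_2)\subseteq\cdots$ becomes constant, because an infinite strictly ascending chain would violate finite elasticity. Its final value is the least superset of $S$. If $S$ is an intersection of members, this superset is $S$ itself. ∎

**5 Descending chains and limits of inferability.** In this section $\Sigma$ contains distinct letters $a,b$, and Kleene plus is one of the iterations. A *descending chain of type $\alpha$* is a family $(L_\beta)_{\beta<\alpha}$ with $L_\beta\supsetneq L_\gamma$ whenever $\beta<\gamma$. Recall that $\varepsilon_0$ is the supremum of $\omega,\omega^\omega,\omega^{\omega^\omega},\dots$.

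We represent ordinals by nested operators, an idea familiar from Beklemishev's ordinal notations [4].

**Lemma 6** *If $\alpha$ is a nonzero limit ordinal and $\mathcal{NL}_*$ has a descending chain $(L_\beta)_{\beta<\alpha}$, then it has one of type $\omega^\alpha$.*

*Proof.* For $s\in\Sigma^+$ put $\bar s=a^{|s|}bs$. A *cell* is a string $e\bar s$, with *flag* $e\in\Sigma$ and *content* $s$. No cell is a proper prefix of another. The relation
$$H=\big([(x,y)\leftarrow x,y](\{a\},\Sigma)\big)^+$$
consists of the pairs $(a^{|s|},s)$. For $B\subseteq\Sigma$ and $L\in\mathcal{NL}_*$, the cells with flag in $B$ and content in $L$ are therefore defined by
$$Z(B,L)=[zxby\leftarrow z,(x,y),y](B,H,L).$$
Let $Z=Z(\Sigma,\Sigma^+)$ and $\sigma=[(yzx,y)\leftarrow y,z]$, and put
$$P=\sigma\big(Z^+,Z(\{a\},\Sigma^+)\big),\qquad Q_\beta=\sigma\big(Z^+,Z(\Sigma,L_\beta)\big).$$
All these rules are strict. In a pair belonging to $P$ or $Q_\beta$, the second component is a sequence of cells and is a prefix of the first component. The relation $P$ tests the flag of the next cell, and $Q_\beta$ tests its content.

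Define
$$D_\beta(K)=\big(Q_{\beta+1}\cap(P\cap Q_\beta\cap K)^+\big)^+.$$
Put $K_0=U$. For $\xi=\omega^{\beta_1}+\dots+\omega^{\beta_r}$ with $\alpha>\beta_1\ge\dots\ge\beta_r$, put
$$K_\xi=D_{\beta_r}(\cdots D_{\beta_1}(U)\cdots).$$
Every $K_\xi$ is closed under Kleene plus, so $D_\beta(K_\xi)\subseteq K_\xi$.

*The relations descend.* Let $\xi<\eta<\omega^\alpha$. If the exponent list of $\xi$ is an initial part of that of $\eta$, then $K_\eta\subseteq K_\xi$ by the last remark. Otherwise let $K$ be the relation for their longest common initial part, and let $\gamma$ be the next exponent of $\eta$. Every remaining exponent $\beta$ of $\xi$ is less than $\gamma$. Hence $G=P\cap Q_\gamma\cap K$ is contained in $K$, $P$, $Q_\beta$ and $Q_{\beta+1}$ for all these $\beta$. It follows that $G\subseteq K_\xi$, and so
$$K_\eta\subseteq D_\gamma(K)\subseteq G^+\subseteq K_\xi.$$

*The descent is strict.* It suffices to separate $K_\xi$ from $K_{\xi+1}=D_0(K_\xi)$ for $\xi\ge1$, written as above. For $1\le i\le r$ put
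$$A_{2i-1}=P\cap Q_{\beta_i},\qquad A_{2i}=Q_{\beta_i+1},$$
and put $A_{2r+1}=P\cap Q_0$. Let $J_0=U$ and $J_j=(A_j\cap J_{j-1})^+$. Then $K_\xi=J_{2r}$ and $K_{\xi+1}\subseteq J_{2r+1}$.

Choose $g\in L_{\beta_1+1}$ and $s_i\in L_{\beta_i}\setminus L_{\beta_i+1}$, which is possible because $\alpha$ is a limit. Define cells
$$C_0=a\bar g,\qquad C_{2i-1}=a\bar s_i,\qquad C_{2i}=b\bar g\qquad(1\le i\le r),$$
and pairs
$$u_1=(C_0C_1\cdots C_{2r}a,\ C_0),\qquad u_{j+1}=u_j\cdot(C_jC_0a,\ C_j)\quad(1\le j<2r).$$
Each factor $(C_jC_0a,C_j)$ lies in $P\cap Q_{\beta_1+1}$, hence in every $A_h$ and every $J_h$. The second component of $u_j$ is $C_0\cdots C_{j-1}$, and the next cell in its first component is $C_j$. So $u_j\in A_j$. By induction $u_j\in J_j$, and in particular $u_{2r}\in K_\xi$.

Suppose that $u_{2r}\in J_{2r+1}$. Repeatedly taking the first factor of a product gives pairs $v_j\in A_j\cap J_{j-1}$ for $j=2r+1,\dots,1$. Each of $v_1,\dots,v_{2r+1},u_{2r}$ is a componentwise prefix of the next, possibly equal to it. Since no cell is a proper prefix of another, the second component of $v_j$ is $C_0\cdots C_{h_j-1}$, where
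$$1\le h_1\le\dots\le h_{2r+1}\le2r,$$
and the cell tested in $v_j$ is $C_{h_j}$.

The content of $C_{2i-1}$ fails the test of $A_{2i}$, and the flag of $C_{2i}$ fails the test of $A_{2i+1}$. Thus $h_{j+1}\ne j$ for $1\le j\le2r$. Induction gives $h_j\ge j$, contrary to $h_{2r+1}\le2r$. Therefore $u_{2r}\notin K_{\xi+1}$.

*Return to languages.* For $\xi\ge1$ the relation $K_\xi$ consists of pairs, and the map $(x,y)\mapsto\bar xy$ is injective. The image of $K_\xi$ under this map is
$$[zbxy\leftarrow(z,x),(x,y)](H,K_\xi)\in\mathcal{NL}_*.$$
These images, for $1\le\xi<\omega^\alpha$, form the required chain. ∎

A learner has *mind change bound* $\delta$ if it keeps an ordinal counter, initially $\delta$, that never increases and that decreases whenever the guess changes (Freivalds and Smith [6]).

**Theorem 4** *Let $\sharp\Sigma\ge2$, and let Kleene plus be one of the iterations. Then $\mathcal{NL}_*$ has descending chains of every type below $\varepsilon_0$. It does not have finite thickness, and no learner infers it from positive examples with a mind change bound below $\varepsilon_0$.*

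*Proof.* The languages $L(x_0\cdots x_n)$ form a descending chain of type $\omega$. Repeated use of Lemma 6 gives the first assertion. In a chain of type $\omega+2$, the member $L_\omega$ is nonempty and its strings lie in infinitely many members. So finite thickness fails.

Take a chain of limit type and a learner for the class. We claim that the counter is at least $\beta$ whenever the learner guesses $L_\beta$ after reading only strings of $L_\beta$. For $\gamma<\beta$, extend the input to an enumeration of $L_\gamma$. The learner must later change its guess to $L_\gamma$, and by induction its counter is then at least $\gamma$. So the earlier counter exceeded every $\gamma<\beta$, which proves the claim. The initial counter is therefore at least every ordinal below $\varepsilon_0$. ∎

For comparison we bound the chains in the earlier classes. The proof uses Shinohara's reduced systems [17], with an ordinal count of the kind used by Jain and Sharma [9] for the mind change bound $\omega^m$.

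**Theorem 5** *Descending chains in $\mathcal{PL}_*^m$ and in $\mathcal{LB}^m$ have type at most $\omega^m+1$. Under the assumptions of Theorem 4, there is consequently no $m$ for which either class contains $\mathcal{NL}_*$.*

*Proof.* In both classes a language is given by a set $\Gamma$ of at most $m$ components, and $L(\Gamma)$ is monotone in $\Gamma$. The components are members of $\mathcal{PL}_*$ in the first case. In the second they are length-bounded clauses over $m$ fixed predicate names, taken up to renaming of variables.

Call $\Gamma$ *reduced* for a finite set $S$ if it is inclusion-minimal with $S\subseteq L(\Gamma)$. Only finitely many $\Gamma$ are reduced for $S$. In the first case each component meets $S$, and $\mathcal{PL}_*$ has finite thickness. In the second case no head is longer than the longest string in $S$.

Let $\nu(S)$ be the natural sum of the ordinals $\omega^{m-\sharp\Gamma}$ over all $\Gamma$ reduced for $S$. Then $\nu(\emptyset)=\omega^m$. Let $S\subseteq S'$. A set reduced for $S'$ is either reduced for $S$, or properly contains a set that is reduced for $S$ and fails to cover $S'$. So in passing from $S$ to $S'$, the summand of each failing set is replaced by finitely many smaller powers of $\omega$. Hence $\nu(S')\le\nu(S)$, with strict inequality if some set fails.

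Put $\nu^*(L)=\min\{\nu(S)\mid S\subseteq L\text{ finite}\}$. Let $L\subsetneq L'$ be members of the class, let $S$ attain $\nu^*(L)$, and take $w\in L'\setminus L$. A description of $L$ contains a set reduced for $S$, and that set fails to cover $w$. Thus $\nu^*(L')<\nu^*(L)\le\omega^m$. So $\nu^*$ embeds the index set of any descending chain in $\omega^m+1$. ∎

Finally we examine the restrictions in the definition of $\mathcal{NL}^k$.

**Theorem 6** *Let $\sharp\Sigma\ge2$, and let Kleene plus be available. Each of the following changes can destroy inferability from positive examples, the last two already for one clause:*

1. *removing the bound on the number of clauses;*
2. *dropping condition (I4);*
3. *allowing rules that are not strict inside expressions.*

*Proof.* In each case we exhibit a member $K$ that is the union of an ascending sequence of proper subsets in the class.

(1) The class contains $K=\Sigma^+$ and all finite languages, as in Gold's example [7].

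(2) Add the maps $c(A)=A\cup(A\cap\Sigma^+)a^+$ and $c'(A)=A\cup(A\cap\Sigma^+)b^+$. Both satisfy (I1)–(I3). For $K=a(ab)^+$ we have
$$K\cap(c'c)^n(\{a\})=\{a(ab)^j\mid1\le j\le n\}.$$

(3) Let $\rho=[xyzx'\leftarrow xzyx']$, $A_0=a^+bbb^+$ and $A_{n+1}=\rho(A_n)$. Taking $y=z=b$ shows $A_0\subseteq A_1$, so the sequence ascends. The rule can exchange any two adjacent interior letters. Hence every string of $K=abab(ab)^+$ belongs to some $A_n$. One application creates at most three new occurrences of $ab$, so strings in $A_n$ have at most $3n+1$ of them. Thus the languages $K\cap A_n$ are proper subsets of $K$ with union $K$. ∎
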